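# ON THE ESTIMATION OF DISCRETE PROBABILITY DENSITIES WHEN THE NOISE REMOVES MOST FREQUENCIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A probability density on the integers is to be estimated from $n$ observations corrupted by independent additive noise with a known density. We ask whether the error can be of order $n^{-1/2}$, uniformly over all densities, when the characteristic function of the noise vanishes on a set of positive measure. For specially constructed heavy-tailed noises it can. The estimate is linear and unbiased, and the zero set may cover all but an arbitrarily small part of the circle. When the error is measured in $\ell^p$, $2\le p\le\infty$, such a noise with a finite moment of order $\alpha\ge0$ exists if and only if $\alpha+1/p<1/2$.

## I. INTRODUCTION

Additive noise multiplies the characteristic function of a signal by its own. At a frequency where the latter is zero, the value of the former is erased. It is therefore customary in deconvolution to assume that there are no such frequencies, or very few. In this paper we show that a noise can erase nearly all frequencies without changing the rate of estimation, and we determine which moments such a noise can have.

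We observe $Y_i=X_i+Z_i$, $1\le i\le n$, where all the $X_i$ and $Z_i$ are independent and integer valued. The $X_i$ have an unknown density $f$, about which nothing is assumed. The $Z_i$ are copies of a variable $Z$ with known density $g$. Devroye and Wise [1] proposed to solve

$$\xi*g=\delta_0, \tag{1}$$

where $\delta_0$ is the unit mass at $0$, and to use the estimate

$$f_n(x)=\frac1n\sum_{i=1}^n\xi_{x-Y_i}. \tag{2}$$

They distinguished summable solutions of (1) from solutions that are merely bounded.

Let $\mathbb T=\mathbb R/\mathbb Z$ carry Lebesgue measure $m$, write $e(\theta)=e^{2\pi i\theta}$, and put

$$\varphi(\theta)=\sum_z g(z)e(z\theta),\qquad \Gamma=\{\theta\in\mathbb T:\varphi(\theta)=0\}.$$

By Wiener's lemma, a summable solution exists exactly when $\Gamma$ is empty. Example 1 of [1] has a bounded solution, and there $\Gamma$ is a single point. How large can $\Gamma$ be when (1) has a bounded solution?

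We show that $m(\Gamma)$ can be arbitrarily close to $1$. For the noises that we construct, (2) satisfies

$$\mathbf P\Big\{\sup_x|f_n(x)-f(x)|\ge u\Big\}\le K_1\exp(-K_2nu^2)$$

for all $f$, $n$ and $u>0$, with positive constants depending only on the noise. Any prescribed moment of order less than $1/2$ can be made finite. Conversely, if $\mathbf E|Z|^{1/2}<\infty$ and $m(\Gamma)>0$, then no estimate of any kind attains the rate $n^{-1/2}$ uniformly in $f$, even at one point. Theorems 1 and 2 give the corresponding results for every $\ell^p$ norm, $2\le p\le\infty$.

## II. PROPERTIES OF THE LINEAR ESTIMATE

We first recall what is known. In [1] the uniform error of (2) is given a distribution-free exponential bound when $\xi\in\ell^1$, and a bound depending on $f$ when $\xi\in\ell^\infty$. By Parseval's identity, (1) has a solution in $\ell^2$ exactly when $1/\varphi$ is square integrable, which forces $m(\Gamma)=0$. Under that condition Roueff and Rydén [2] obtain the parametric rate in $\ell^2$, and they ask what happens when it fails.

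On the real line, Devroye [3] gave a consistent estimate whenever the zero set is null. Rates are known for various noises with isolated zeros [4]–[7], and larger zero sets can be handled if $f$ has compact support [8]. We know of no earlier rate valid for all $f$ when $m(\Gamma)>0$.

In the language of harmonic analysis, a solution of (1) in $\ell^p$ makes the translates of $g$ a minimal system in $\ell^{p'}$, where $1/p+1/p'=1$. For the companion problem of completeness, Lev and Olevskii [9] showed that the zero set does not decide the answer when $1<p'<2$.

The following lemma, which uses only standard tools, reduces the positive part of our problem to finding a solution in $\ell^p$.

**Lemma 1:** Let $2\le p<\infty$, and let the real sequence $\xi\in\ell^p$ satisfy (1). Then (2) is unbiased, and for all $f$, $n$ and $u>0$,

$$\mathbf E\|f_n-f\|_p\le 2\|\xi\|_p\sqrt{p/n},\qquad \mathbf P\{\|f_n-f\|_p\ge u\}\le\exp\Big(2p-\frac{nu^2}{8\|\xi\|_p^2}\Big).$$

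Proof: We have $\mathbf Ef_n=\xi*g*f=f$. Let $s_1,\dots,s_n$ be independent random signs. Khintchine's inequality and the triangle inequality in $\ell^{p/2}$ give

$$\mathbf E\Big\|\sum_i s_i\xi_{\cdot-Y_i}\Big\|_p^p\le p^{p/2}\,\mathbf E\sum_x\Big(\sum_i\xi_{x-Y_i}^2\Big)^{p/2}\le(pn)^{p/2}\|\xi\|_p^p .$$

The first bound follows by symmetrization.

Changing one observation changes $\|f_n-f\|_p$ by at most $2\|\xi\|_p/n$. By McDiarmid's inequality [10], this norm exceeds its mean by $u/2$ with probability at most $\exp(-nu^2/(8\|\xi\|_p^2))$. This proves the second bound when $u\ge4\|\xi\|_p\sqrt{p/n}$. For smaller $u$ the bound exceeds one. Q.E.D.

## III. CONSTRUCTION OF AN INVERSE

Fix $0\le\alpha<1/2$ and $0<\varepsilon<1$. For a function $H$ on $\mathbb T$ with Fourier coefficients $\widehat H(y)=\int H(\theta)e(-y\theta)\,d\theta$, write

$$\|H\|_{A_p}=\|\widehat H\|_p,\qquad \|H\|_{W}=\sum_y(1+|y|)^\alpha|\widehat H(y)|.$$

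The continuous functions with $\|H\|_W<\infty$ form a Banach algebra $W$. Note that $\|H\|_{A_p}\le\sup|H|$ for $p\ge2$. We call $H\in W$ *weakly invertible* if $\widehat H*\zeta=\delta_0$ for some complex sequence $\zeta$ that lies in $\ell^p$ for every $p$ with $\alpha+1/p<1/2$.

In this section we find a real, weakly invertible $F$ with $m\{F\ne0\}<\varepsilon$. It will be turned into a characteristic function in Section IV.

The starting point is the identity

$$-iF\int_0^Te^{itF}dt=1-e^{iTF},$$

which produces an inverse if $\|e^{itF}\|_{A_p}$ decays fast enough. Integrals of this kind are Malliavin's device for disproving spectral synthesis [11], and the use of a random $F$ for that purpose is due to Kahane (see [12]). Here such decay is impossible, because the average over $0\le t\le T$ of $\int e^{itF}dm$ tends to $m\{F=0\}$. We will instead split $1=V+(1-V)$ so that $e^{itF}V$ decays for positive $t$, while $e^{itF}(1-V)$ decays for negative $t$.

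**The random function.** For $k\ge1$ let

$$L_k=2^{k^2},\qquad M_k=2^{\lceil k^{7/4}\rceil+3},\qquad q_k=\lceil\sqrt k\,\rceil,\qquad \kappa_k=\frac{\varepsilon}{16k^2q_k},$$

$$a_k=M_k^{-3}L_k^{-\alpha},\qquad t_k=\frac{6k}{a_k},\qquad B_k=2+\frac{2a_kt_{k+1}}{\kappa_k}.$$

We write $x_k\lesssim y_k$ if for every $\eta>0$ there is a constant $C$ such that $x_k\le CL_k^\eta y_k$ for all $k$. The constant may depend on $\eta$, $\alpha$, $\varepsilon$ and the exponent $p$ under discussion, and on nothing else. The definitions give

$$t_{k+1}\ge8t_k,\quad t_{k+1}\lesssim L_k^\alpha,\quad M_k\lesssim1,\quad B_k=2^{O(k)},\quad B_k^{q_k}\lesssim1. \tag{3}$$

Let $G$ be zero with probability $1-\kappa_k$ and standard normal otherwise. A *process of level $k$* is built from the following independent variables:

- copies $G_0,\dots,G_{M_k-1}$ of $G$;
- an integer $N$, uniform on $\{1,\dots,L_k\}$;
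- a point $\omega$, uniform on $\mathbb T$.

For $\theta\in\mathbb T$, write $N\theta+\omega=(j+y)/M_k$ modulo $1$, with $j\in\{0,\dots,M_k-1\}$ and $0\le y<1$. We call $j$ the *cell* of $\theta$, and set

$$S(\theta)=G_j,\qquad U(\theta)=G_j\min\{1,\,M_ky,\,M_k(1-y)\}. \tag{4}$$

Thus $S$ is a step function and $U$ is a continuous approximation to it.

At each level $k$ we take two groups of $2q_k-1$ processes $(S_v,U_v)$. All processes, at all levels, are independent. Define

$$F=\sum_{k\ge1}a_k\sum_{v\text{ of level }k}U_v .$$

**Lemma 2:** The series converges in $W$ with probability one (wp1), and $\mathbf P\{m\{F\ne0\}<\varepsilon\}\ge1/2$.

Proof: A process of level $k$ has the form $U(\theta)=u(N\theta+\omega)$, where $u$ is Lipschitz on $\mathbb T$, $\mathbf E\int u^2\le1$, and $\mathbf E\int (u')^2\le M_k^4$. Since $\sum_{y\ge1}y^{2\alpha-2}<\infty$, the Cauchy–Schwarz inequality gives $\mathbf E\|u\|_W\le CM_k^2$. Hence $\mathbf E\|U\|_W\le CM_k^2L_k^\alpha$. The expected norms of the terms of the series therefore sum to at most $4C\sum q_k/M_k<\infty$.

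Moreover,

$$\mathbf E\,m\{F\ne0\}\le\sum_k4q_k\kappa_k<\varepsilon/2,$$

and Markov's inequality applies. Q.E.D.

Until Lemma 6, fix $2<p<\infty$ and put $\beta=1/2-1/p$. At level $k$, we say that a bounded Borel function $w:\mathbb R\to\mathbb C$ is *centered at $s$* if

$$|\mathbf E\,w(G)e^{isG}|\le e^{-2k^2}.$$

The next lemma says that $q_k$ centered factors produce almost complete square root cancellation in the Fourier coefficients. It is proved in the Appendix. Random functions are always understood to be jointly measurable.

**Lemma 3:** Let $v_1,\dots,v_{q_k}$ be distinct processes of level $k$, and let $t$ be real. Let $w$ be centered at $a_kt$, with $|w|\le B_k$. Let $H$ be a random function determined by the other processes (of any level), with $|H|\le1$. Then

$$\mathbf E\Big\|e^{itF}H\prod_{l=1}^{q_k}w(S_{v_l})\Big\|_{A_p}\lesssim L_k^{-\beta}.$$

**The splitting.** For a bounded interval $I$ containing $0$, define at level $k$

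$$w_I(0)=0,\qquad w_I(x)=1+\frac{1-\kappa_k}{\kappa_k\sqrt{2\pi}}\int_Ie^{-iyx}\,dy\quad(x\ne0).$$

If $\gamma$ is the standard normal law, then

$$\mathbf E\,w_I(G)e^{isG}=\kappa_ke^{-s^2/2}+(1-\kappa_k)\gamma(I-s),$$

$$\mathbf E\,(1-w_I(G))e^{isG}=(1-\kappa_k)\big(1-\gamma(I-s)\big).$$

Since $\gamma\{|x|\ge2k\}\le e^{-2k^2}$, it follows that

$$\begin{aligned}w_I&\text{ is centered at }s\text{ if }\operatorname{dist}(s,I)\ge2k,\\ 1-w_I&\text{ is centered at }s\text{ if }\operatorname{dist}(s,\mathbb R\setminus I)\ge2k.\end{aligned} \tag{5}$$

Both functions are bounded by $2+|I|/\kappa_k$. We use the intervals

$$J_k=[-2a_kt_{k+1},\,0],\qquad I_k=[-4k,\,4k],$$

for each of which this bound is at most $B_k$.

With $q=q_k$, let

$$\operatorname{Maj}(x_1,\dots,x_{2q-1})=\sum_{|A|\ge q}\ \prod_{l\in A}x_l\prod_{l\notin A}(1-x_l),$$

where $A$ runs over subsets of $\{1,\dots,2q-1\}$. Every term contains at least $q$ factors $x_l$. The polynomial $1-\operatorname{Maj}$ is the same sum over $|A|<q$, so each of its terms contains at least $q$ factors $1-x_l$. Define

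$$P_k=\operatorname{Maj}\big(w_{J_k}(S_v):v\text{ in the first group of level }k\big),$$

$$Q_k=\operatorname{Maj}\big(w_{I_k}(S_v):v\text{ in the second group of level }k\big).$$

**Lemma 4:** Let $\Pi$ and $t$ be as in one row of the following table.

| $\Pi$ | range of $t$ |
|---|---|
| $P_k$ | $t\ge t_k/3$ |
| $1-P_k$ | $-t_{k+1}\le t\le-t_k/3$ |
| $Q_k$ | $\lvert t\rvert\ge t_k$ |
| $1-Q_k$ | $\lvert t\rvert\le t_k/3$ |

Let $H$ be determined by the processes outside the group defining $\Pi$, with $|H|\le1$. Then

$$\mathbf E\|e^{itF}\Pi H\|_{A_p}\lesssim L_k^{-\beta}.$$

Proof: Recall that $a_kt_k=6k$. By (5), each of the at most $4^{q_k}$ terms of $\Pi$ contains $q_k$ factors $w(S_v)$ with $w$ centered at $a_kt$. The product of its other factors is bounded by $B_k^{q_k}$ and involves different processes, so after normalization it can be absorbed into $H$. Now apply Lemma 3 and (3). Q.E.D.

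We combine the levels by setting

$$V_0=0,\qquad V_k=(1-Q_k)P_k+Q_kV_{k-1}. \tag{6}$$

The complementary functions obey the same recursion:

$$1-V_k=(1-Q_k)(1-P_k)+Q_k(1-V_{k-1}). \tag{7}$$

We have the deterministic bounds

$$|P_k|\le(2B_k)^{2q_k}=2^{O(k^{3/2})},\qquad |Q_k|\le(4+16k/\kappa_k)^{2q_k}=2^{O(\sqrt k\log(k+1))}.$$

When (6) is expanded, each of the resulting $k$ products contains just one factor $P_j$. Therefore

$$\sup|V_k|\le2^{O(k^{3/2}\log(k+1))}\lesssim1. \tag{8}$$

**Lemma 5:** For $1\le j<K$ and $t_j\le t\le t_{j+1}$,

$$\mathbf E\|e^{itF}V_K\|_{A_p}+\mathbf E\|e^{-itF}(1-V_K)\|_{A_p}\lesssim L_j^{-\beta},$$

uniformly in $t$ and $K$. For $0\le t\le t_1$ the left side is bounded uniformly in $t$ and $K$.

Proof: By (6),

$$\begin{aligned}V_K={}&(1-Q_{j+1})P_{j+1}+Q_{j+1}(1-Q_j)P_j+Q_{j+1}Q_jV_{j-1}\\&+\sum_{k=j+2}^K(1-Q_k)(P_k-V_{k-1}).\end{aligned} \tag{9}$$

We apply Lemma 4 to each term, with the following choices.

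- In the first term, $\Pi=1-Q_{j+1}$ if $t\le t_{j+1}/3$, and $\Pi=P_{j+1}$ otherwise.
- In the second term, $\Pi=P_j$.
- In the third term, $\Pi=Q_j$.
- In the $k$th term of the sum, $\Pi=1-Q_k$. This is allowed because $t\le t_{k-1}\le t_k/3$.

In each case the remaining factor does not involve the group defining $\Pi$. By (8) and the bounds preceding it, this factor is $\lesssim1$ at the level of $\Pi$. For $0<\eta<\beta$, the total is thus at most

$$C\sum_{k\ge j}L_k^{\eta-\beta}\le C'L_j^{\eta-\beta}.$$

By (7), identity (9) remains true when every $P$ is replaced by $1-P$ and every $V$ by $1-V$. The corresponding choices of $\Pi$ are admissible at $-t$. Indeed, $-t$ lies in the range for $1-P_j$, and it lies in the range for $1-P_{j+1}$ whenever $t>t_{j+1}/3$.

For $t\le t_1$, write $V_K=V_1+\sum_{k=2}^K(1-Q_k)(P_k-V_{k-1})$. The first term is bounded, and the others are covered by the last row of the table at both $t$ and $-t$. Q.E.D.

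**Lemma 6:** The function $F$ is weakly invertible wp1.

Proof: Let

$$\sigma_K=-i\int_0^{t_K}\big[e^{itF}V_K-e^{-itF}(1-V_K)\big]dt,\qquad \rho_K=e^{it_KF}V_K+e^{-it_KF}(1-V_K).$$

Integration gives, at every point of $\mathbb T$,

$$F\sigma_K=1-\rho_K. \tag{10}$$

Suppose that $p<\infty$ and $\alpha+1/p<1/2$, so that $\beta>\alpha$. Take $0<\eta<\beta-\alpha$. By Lemma 5 and (3),

$$\sup_K\mathbf E\|\sigma_K\|_{A_p}\le C+C\sum_jL_j^{\alpha-\beta+\eta}<\infty,\qquad\sum_K\mathbf E\|\rho_K\|_{A_p}<\infty.$$

In particular, $\widehat\rho_K\to0$ uniformly wp1.

Choose exponents $p_l$ decreasing strictly to $(1/2-\alpha)^{-1}$. Choose constants $c_l>0$ so small that $\sum_lc_l\|\sigma_K\|_{A_{p_l}}$ has expectation bounded in $K$. By Fatou's lemma, wp1 this sum stays bounded along some subsequence. Along a further subsequence, $\widehat\sigma_K$ converges coordinatewise and boundedly to a sequence $\zeta$, which lies in every $\ell^{p_l}$. Since $\widehat F\in\ell^1$, dominated convergence in the Fourier coefficients of (10) yields $\widehat F*\zeta=\delta_0$. Q.E.D.

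## IV. ESTIMATION IN THE PRESENCE OF A LARGE ZERO SET

We can now produce the noise.

**Theorem 1:** Let $0\le\alpha<1/2$ and $0<\varepsilon<1$. There is a symmetric density $g$ on the integers with

$$\mathbf E|Z|^\alpha<\infty\quad\text{and}\quad m(\Gamma)>1-\varepsilon,$$

for which (1) has a real solution $\xi$ that belongs to $\ell^p$ for every $p\le\infty$ with $\alpha+1/p<1/2$.

Proof: We first observe that weak invertibility is a local property. Suppose that $H\in W$ agrees near each point with a weakly invertible function. Take a finite smooth partition of unity $\{\chi_l\}$ with $\chi_lH=\chi_lH_l$, where $H_l$ is weakly invertible with inverse $\zeta_l$. Then $\zeta=\sum_l\widehat\chi_l*\zeta_l$ lies in the required spaces by Young's inequality, and

$$\widehat H*\zeta=\sum_l\widehat\chi_l*\widehat H_l*\zeta_l=\delta_0.$$

For real $H$ it suffices to check the hypothesis at the zeros. Indeed, if $H(\theta_0)\ne0$, let $\chi$ be a smooth cutoff with $0\le\chi\le1$, equal to $1$ near $\theta_0$ and of small support. Then $\chi H+(1-\chi)H(\theta_0)$ has no zeros, so it has a summable inverse by Wiener's lemma.

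Weak invertibility is also preserved by rotations, by multiplication by nonzero constants, and by the substitutions $\theta\mapsto\pm2\theta$.

By Lemmas 2 and 6 there is a real, weakly invertible $F\in W$ with $m\{F=0\}>1-\varepsilon$. It is not identically zero, so after a rotation and a change of sign we may assume that $F(0)>0$. Let $\chi$ be a cutoff as above, equal to $1$ near $0$ and supported where $F>0$. Put

$$F_1=\chi+(1-\chi)F,\qquad F_2(\theta)=F_1(2|\theta|)\quad(|\theta|\le1/2).$$

The function $F_2$ is real and even, and equals $1$ near $0$ and near $1/2$. It agrees locally with $F_1(2\theta)$ or $F_1(-2\theta)$, so it belongs to $W$. Its zero set has the same measure as that of $F$, and near each zero it agrees with $F(2\theta)$ or $F(-2\theta)$.

It remains to make the Fourier coefficients nonnegative. Choose $0<d<1/4$ with $F_2=1$ on $[-2d,2d]$, and let $\Delta(\theta)=(1-|\theta|/d)_+$. Then $\Delta\in W$, $\widehat\Delta\ge0$ and $\widehat\Delta(0)=d$. Put

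$$F_3(\theta)=\sum_y|\widehat F_2(y)|\,(1+\cos2\pi y\theta),\qquad F_4=F_2+\Delta F_3/d .$$

Since $\widehat F_2$ is real and even, $F_4$ is an even element of $W$ with

$$\widehat F_4\ge\widehat F_2+|\widehat F_2|\ge0.$$

Since $F_3\ge0$, we have $F_4\ge1$ on $[-2d,2d]$, while $F_4=F_2$ outside $[-d,d]$. Thus $F_4$ has the same zeros as $F_2$, and it is weakly invertible by the local property.

Take $g=\widehat F_4/F_4(0)$, and let $\xi$ be the real part of the inverse of $g$ so obtained. Q.E.D.

We next show that the condition on $\alpha$ and $p$ cannot be relaxed, even if nonlinear estimates are allowed. Let

$$R_n(p)=\inf_{T_n}\ \sup_f\ \mathbf E\|T_n-f\|_p,$$

where $T_n$ ranges over all estimates based on $Y_1,\dots,Y_n$ and $f$ over all densities on the integers. The proof starts with a smoothing argument in the spirit of the Beurling–Pollard theorem (see [12], [13]) and ends with Assouad's method (see [14]).

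**Theorem 2:** Let $2\le p\le\infty$ and $\alpha=1/2-1/p$. If $\mathbf E|Z|^\alpha<\infty$ and $m(\Gamma)>0$, then (1) has no solution in $\ell^p$, and

$$\sqrt n\,R_n(p)\to\infty .$$

When $p=\infty$, the same divergence holds for the smaller loss $|T_n(0)-f(0)|$.

Proof: Translating the noise, we may assume that $g(0)>0$. Let $b$ be the sequence of Fourier coefficients of the indicator of $\Gamma$. It is real because $\Gamma=-\Gamma$, and

$$b*g=0,\qquad b(0)=\|b\|_2^2=m(\Gamma)\in(0,1].$$

For an integer $L\ge1$ let

$$\tau(x)=(1-|x|/L)_+,\qquad\mu=b\tau,\qquad\nu=\mu*g,\qquad d_L=\mathbf E\min(1,|Z|/L).$$

Here $d_L>0$ because $g\ne\delta_0$. By dominated convergence,

$$L^\alpha d_L\to0. \tag{11}$$

Let $g_L$ be the density $g(z)\min(1,|z|/L)/d_L$. Since $b*g=0$,

$$\nu(y)=\sum_zg(z)b(y-z)\,[\tau(y-z)-\tau(y)],$$

and so

$$|\nu(y)|\le d_L\sum_zg_L(z)\,|b(y-z)|\,\mathbf 1_{\{|y|<L\text{ or }|y-z|<L\}}. \tag{12}$$

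For each $z$, the indicator is nonzero for at most $4L$ values of $y$. Minkowski's and Hölder's inequalities give

$$\|\nu\|_{p'}\le(4L)^\alpha d_L,\qquad\|\nu\|_1\le2\sqrt L. \tag{13}$$

A solution $\xi\in\ell^p$ of (1) would satisfy

$$b(0)=(\xi*\nu)(0)\le\|\xi\|_p(4L)^\alpha d_L$$

for every $L$, contrary to (11). This proves the first assertion.

Now let $u$ be the uniform density on $\{-2L,\dots,2L\}$, and put

$$f_0=\tfrac12(u+u*g_L),\qquad h_0=f_0*g\ge g(0)f_0 .$$

For $|x|\le L$, the indicator in (12) is at most $(4L+1)[u(y+x)+u(y+x-z)]$. By the Cauchy–Schwarz inequality,

$$\nu(y)^2\le10L\,d_L^2\,(g_L*b^2)(y)\,f_0(y+x).$$

Consequently, with the convention $0/0=0$,

$$\sum_y\frac{\nu(y-x)^2}{h_0(y)}\le v_L^2,\qquad\text{where }v_L=d_L\sqrt{10L/g(0)}. \tag{14}$$

Let $c=\sum_y\mu(y)=\sum_y\nu(y)$, and define $\mu_x=\mu(\cdot-x)-cf_0$ for $|x|\le L$. Each $\mu_x$ sums to zero. It is bounded in absolute value by a multiple of $f_0$, because $\mu(\cdot-x)$ is supported in $[-2L,2L]$. Since $\mu_x*g=\nu(\cdot-x)-ch_0$, (14) gives

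$$\sum_y\frac{(\mu_x*g)(y)^2}{h_0(y)}\le v_L^2-c^2\le v_L^2.$$

By (13) and the bound $f_0\le1/(4L+1)$, we also have $\mu_x(x)\ge b(0)/2$ once $L$ is large.

Fix such an $L$. For sign vectors $s=(s_x)_{|x|\le L}$ put

$$f^s=f_0+\lambda\sum_{|x|\le L}s_x\mu_x,\qquad\lambda=\frac1{4v_L\sqrt n}.$$

For large $n$, all the $f^s$ are densities with $f^s\ge f_0/2$.

Suppose that $s$ and $s'$ differ only at $x$. The $\chi^2$ divergence between $f^s*g$ and $f^{s'}*g$ is at most $8\lambda^2v_L^2=1/(2n)$. The two laws of the sample therefore have Kullback–Leibler divergence at most $1/2$, and by Pinsker's inequality their total variation distance is at most $1/2$. Since $|f^s(x)-f^{s'}(x)|\ge\lambda b(0)$, every estimate satisfies

$$\mathbf E_s|T_n(x)-f^s(x)|+\mathbf E_{s'}|T_n(x)-f^{s'}(x)|\ge\lambda b(0)/2 .$$

Thus for each $|x|\le L$, the error at $x$ averaged over $s$ is at least $\lambda b(0)/4$. Every sequence $a$ satisfies $\|a\|_p\ge(2L+1)^{1/p-1}\sum_{|x|\le L}|a(x)|$, so

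$$\liminf_{n\to\infty}\sqrt n\,R_n(p)\ge\frac{L^{1/p}b(0)}{16v_L}=\frac{m(\Gamma)\sqrt{g(0)}}{16\sqrt{10}\;L^\alpha d_L}.$$

Let $L\to\infty$ and use (11). For $p=\infty$, the same bound follows from $x=0$ alone. Q.E.D.

Combining the two theorems, we obtain the answer to our question.

**Corollary 1:** Let $\alpha\ge0$ and $2\le p\le\infty$. A noise with

$$\mathbf E|Z|^\alpha<\infty,\qquad m(\Gamma)>0,\qquad R_n(p)=O(n^{-1/2})$$

exists if and only if $\alpha+1/p<1/2$. In that case it can be chosen with $m(\Gamma)$ arbitrarily close to $1$, and so that an unbiased estimate of the form (2) satisfies

$$\mathbf P\{\|f_n-f\|_p\ge u\}\le K_1\exp(-K_2nu^2)$$

with $K_1,K_2>0$ independent of $f$, $n$ and $u>0$.

Proof: Necessity follows from Theorem 2. Sufficiency follows from Theorem 1 and Lemma 1; when $p=\infty$, apply them with a large finite exponent. Q.E.D.

The noise in Theorem 1 comes from a random construction, and the constants are far too large for practical use. We close with two further consequences of its existence.

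**Example 1:** *Squared error.* Take the noise of Theorem 1 with $\alpha=0$, so that $\xi\in\ell^p$ for all $p>2$. Given such a finite $p$, choose a density $\tilde f_n$ whose $\ell^p$ distance from $f_n$ is within $1/n$ of the infimum over all densities. Then

$$\|\tilde f_n-f\|_p\le2\|f_n-f\|_p+1/n,\qquad\|\tilde f_n-f\|_1\le2.$$

Hölder's inequality and Lemma 1 give $\sup_f\mathbf E\|\tilde f_n-f\|_2=O(n^{-p/(4p-4)})$. Letting $p$ decrease to $2$ and using Theorem 2, we find

$$R_n(2)=n^{-1/2+o(1)},\qquad\sqrt n\,R_n(2)\to\infty .$$

By Parseval's identity, the characteristic function of $X_1$ is recovered in mean square at almost the parametric rate on the whole circle, including the set $\Gamma$ on which it was erased.

**Example 2:** *Densities on the line.* Let the $X_i$ have a Lebesgue density $f$, and let the noise be $Z+Z'$. Here $Z$ is as in Theorem 1, and $Z'$ is independent with density $\Lambda(x)=e^{-|x|}/2$. The characteristic function of this noise vanishes on a periodic set of density greater than $1-\varepsilon$.

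Let $\Psi$ be a smooth kernel supported in $[-1,1]$. For $0<h<1/2$ put $\Psi_h=h^{-1}\Psi(\cdot/h)$ and $H_h=\Psi_h-\Psi_h''$, so that $H_h*\Lambda=\Psi_h$. By (1), the estimate

$$\frac1n\sum_{i=1}^n\sum_y\xi_yH_h(x-Y_i-y)$$

has mean $(\Psi_h*f)(x)$.

At most one $y$ contributes for each $i$. The integer translates of $\Lambda$ sum to at most $2$, and hence so do those of the density of $Y_1$. The variance is therefore at most

$$\frac2n\|\xi\|_\infty^2\int H_h^2=O(n^{-1}h^{-5}).$$

On a Hölder ball of order $s$, take a kernel of sufficiently high order and $h\asymp n^{-1/(2s+5)}$. The pointwise mean squared error is then $O(n^{-2s/(2s+5)})$. This is the minimax rate when the only noise is $Z'$ [15].

## APPENDIX

Here we prove Lemma 3. We drop the subscript $k$ from $L,M,q,B,a$, and write $\langle x\rangle$ for the distance from $x$ to the nearest integer.

First we describe the pairs of points that a process is likely to separate. Let

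$$\mathcal B=\{x\in\mathbb T:\langle jx\rangle\le M/L\text{ for some }1\le j\le M\}.$$

This set is symmetric, and $m(\mathcal B)\le2M^2/L$. We claim that

$$\mathbf P\{\langle Nx\rangle\le1/M\}\le10/M\qquad(x\notin\mathcal B). \tag{A1}$$

The Fejér kernel

$$\mathcal K(y)=\sum_{|j|<M/2}\Big(1-\frac{2|j|}M\Big)e(jy)=\frac2M\Big(\frac{\sin(\pi My/2)}{\sin\pi y}\Big)^2$$

is nonnegative, and is at least $2M/\pi^2\ge M/5$ when $\langle y\rangle\le1/M$. For $x\notin\mathcal B$ and $0<|j|<M/2$, summing a geometric series gives

$$|\mathbf E\,e(jNx)|\le\frac1{2L\langle jx\rangle}\le\frac1{2M}.$$

Hence $\mathbf E\,\mathcal K(Nx)\le2$, and (A1) follows from Markov's inequality.

Now write the function in Lemma 3 as

$$\Phi=H'\prod_{l=1}^q\phi_l,\qquad\phi_l=w(S_{v_l})\,e^{iatU_{v_l}} .$$

Here $H'$ is the product of $H$ and the exponential factors coming from the other processes. Thus $|H'|\le1$, and $H',\phi_1,\dots,\phi_q$ are independent.

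Fix an even integer $r\ge p$. Let $z^{(j)}$ denote $z$ for odd $j$ and $\bar z$ for even $j$. Parseval's identity for the $(r/2)$-fold convolution of $\Phi$ gives

$$\mathbf E\|\Phi\|_{A_r}^r=\int\mathbf E\prod_{j=1}^r\Phi(\theta_j)^{(j)}\,dm_r, \tag{A2}$$

where $m_r$ is the Haar probability measure on the subgroup

$$\{\theta_1-\theta_2+\theta_3-\dots-\theta_r=0\}\subset\mathbb T^r.$$

Under $m_r$, any $r-1$ of the coordinates are independent and uniform. Form a graph on $\{1,\dots,r\}$ by joining distinct $i$ and $j$ when $\theta_i-\theta_j\in\mathcal B$.

First consider the points whose graph has no isolated vertex. A spanning forest then has at least $r/2$ edges. Deleting one leaf leaves a forest with at least $r/2-1$ edges on $r-1$ vertices. For any fixed forest on $r-1$ vertices, the differences along its edges are independent and uniform. These points therefore have measure at most $C_r\,m(\mathcal B)^{r/2-1}$. By (3), their contribution to (A2) has absolute value at most

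$$C_rB^{qr}(2M^2/L)^{r/2-1}\lesssim L^{1-r/2}. \tag{A3}$$

Next consider a point whose graph has an isolated vertex $i$, and fix one of the processes $v_l$. Let $\Omega$ be the event that the cell of $\theta_i$ differs from the cells of all the other $\theta_j$, and that the minimum in (4) equals $1$ at $\theta_i$. This event is determined by $(N,\omega)$. By (A1) and the uniformity of $\omega$, its complement has probability at most $(10r+2)/M$.

Given a value of $(N,\omega)$ in $\Omega$, the variable $\phi_l(\theta_i)$ is distributed as $w(G)e^{iatG}$ and is independent of the family $(\phi_l(\theta_j))_{j\ne i}$. Its mean has modulus at most $e^{-2k^2}\le8/M$. Therefore

$$\Big|\mathbf E\prod_{j=1}^r\phi_l(\theta_j)^{(j)}\Big|\le\frac{(10r+10)B^r}M .$$

By the independence of $H',\phi_1,\dots,\phi_q$, the integrand of (A2) at such a point has modulus at most

$$\big((10r+10)B^r/M\big)^q.$$

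Since $B=2^{O(k)}$, $M\ge2^{k^{7/4}}$ and $q\ge\sqrt k$, this is at most $2^{-k^{9/4}/2}$ for large $k$, and hence is $O(L^{-r})$. Together with (A3), this gives

$$\mathbf E\|\Phi\|_{A_r}^r\lesssim L^{1-r/2}.$$

Finally, $\|\Phi\|_{A_2}\le B^q\lesssim1$. Choose $\vartheta\in(0,1]$ with $1/p=(1-\vartheta)/2+\vartheta/r$, so that $\vartheta(1/2-1/r)=\beta$. Hölder's and Jensen's inequalities give

$$\mathbf E\|\Phi\|_{A_p}\le B^{q}\big(\mathbf E\|\Phi\|_{A_r}^r\big)^{\vartheta/r}\lesssim L^{-\beta}.$$

Q.E.D.

## REFERENCES

1. L. P. Devroye and G. L. Wise, "On the estimation of discrete probability densities from noisy measurements," Proc. Fifteenth Annual Allerton Conference on Communication, Control, and Computing, 1977.
2. F. Roueff and T. Rydén, "Nonparametric estimation of mixing densities for discrete distributions," Ann. Statist., vol. 33, pp. 2066-2108, 2005.
3. L. Devroye, "Consistent deconvolution in density estimation," Canad. J. Statist., vol. 17, pp. 235-239, 1989.
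4. P. Hall and A. Meister, "A ridge-parameter approach to deconvolution," Ann. Statist., vol. 35, pp. 1535-1558, 2007.
5. A. Delaigle and A. Meister, "Nonparametric function estimation under Fourier-oscillating noise," Statist. Sinica, vol. 21, pp. 1065-1092, 2011.
6. D. Belomestny and A. Goldenshluger, "Density deconvolution under general assumptions on the distribution of measurement errors," Ann. Statist., vol. 49, pp. 615-649, 2021.
7. A. Goldenshluger and T. Kim, "Density deconvolution with non-standard error distributions: rates of convergence and adaptive estimation," Electron. J. Statist., vol. 15, pp. 3394-3427, 2021.
8. A. Meister, "Deconvolving compactly supported densities," Math. Methods Statist., vol. 16, pp. 63-76, 2007.
9. N. Lev and A. Olevskii, "Wiener's 'closure of translates' problem and Piatetski-Shapiro's uniqueness phenomenon," Ann. of Math., vol. 174, pp. 519-541, 2011.
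10. C. McDiarmid, "On the method of bounded differences," in Surveys in Combinatorics. Cambridge: Cambridge University Press, 1989, pp. 148-188.
11. P. Malliavin, "Impossibilité de la synthèse spectrale sur les groupes abéliens non compacts," Publ. Math. IHÉS, vol. 2, 1959.
12. J.-P. Kahane, Séries de Fourier absolument convergentes. Berlin: Springer, 1970.
13. J.-P. Kahane, "Sur le théorème de Beurling-Pollard," Math. Scand., vol. 21, pp. 71-79, 1967.
14. A. B. Tsybakov, Introduction to Nonparametric Estimation. New York: Springer, 2009.
15. J. Fan, "On the optimal rates of convergence for nonparametric deconvolution problems," Ann. Statist., vol. 19, pp. 1257-1272, 1991.
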